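# How many eigenvalues of a Gaussian random matrix can be made positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ independent $N\times N$ Gaussian random matrices with Dyson index $\beta=1,2,4$, and ask for the largest index (number of positive eigenvalues) among their real linear combinations. For $d\ge2$ and $d/N^2\to0$ we prove that it equals, in probability,
$$\frac N2+\frac{1+o(1)}{\pi}\sqrt{\frac{d-1}{\beta}}\,\log\frac{N}{\sqrt d}.$$
For large $N$, and to leading order in small $\delta$, it takes $\beta\pi^2N^2\delta^2/\log^2\delta$ matrices to make a fraction $1/2+\delta$ of the eigenvalues positive. For $2\le d=o(N^2)$ we also find the exponential order of the solid angle on which the index exceeds $N/2$ by a fixed fraction of the maximal excess. If in addition $d/\log N\to\infty$, a deterministic ascent with polynomially many steps attains the maximal excess up to a factor $1-o(1)$, with probability tending to one.

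## I. Introduction

The index $\mathcal N_+$ of a self-adjoint matrix is the number of its positive eigenvalues. For the Hessian at a stationary point of an energy landscape it counts the stable directions, and this has motivated its study in the Gaussian orthogonal, unitary and symplectic ensembles ($\beta=1,2,4$). There the index has mean $N/2$, and its typical fluctuations are only of order $\sqrt{\log N}$ [1]. Majumdar, Nadal, Scardicchio and Vivo [2] obtained its large deviations by a Coulomb gas method:
$$\mathbb P(\mathcal N_+=cN)\approx e^{-\beta N^2\Phi(c)},\qquad \Phi(\tfrac12+\delta)\simeq\frac{\pi^2\delta^2}{2\log(1/\delta)}\quad(\delta\downarrow0).\tag{1}$$

By (1), it is hopeless to wait for a sample with many more than $N/2$ stable directions. Suppose instead that the Hessian depends linearly on some adjustable couplings. How many directions can be stabilized by tuning them? Let $M_1,\dots,M_d$ be independent matrices from one of the three ensembles. Let $\mathcal N_+(t)$ be the index of $M(t)=t_1M_1+\dots+t_dM_d$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. We want the maximal excess
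$$\mathcal K=\max_{t\in\mathbb S}\mathcal N_+(t)-\frac N2 .\tag{2}$$
Equivalently, $N/2+\mathcal K$ is the largest dimension of a subspace on which some combination is positive definite.

Results are available at the two ends of the range of $d$. For $\beta=1$ and fixed $d$, the maximal index enters the topology of random intersections of quadrics [3,4]. In that context Lerario and Lundberg [4] showed that $\mathcal K\le N^a$ with high probability for every $a>0$. At the other end, a positive definite combination appears when $d$ crosses half the dimension of the space of matrices, $d\simeq\beta N^2/4$ [5]. That result uses the convexity of the cone of positive matrices, which is lost for intermediate values of the index. We know of no earlier determination of the order of $\mathcal K$ between these ends.

Related extremes have been studied in the programme of Fyodorov, Hiary and Keating [6]. They include the maximum of the centred counting function over the energy [7,8] and along a matrix Brownian motion [9]. The parameter space there has dimension one or two. Here its dimension may be almost $N^2$, so events of probability $e^{-o(N^2)}$ contribute.

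Our results are the following. Set
$$L=\log\frac N{\sqrt d},\qquad k_*=\frac L\pi\sqrt{\frac{d-1}\beta}.\tag{3}$$

**The maximal index.** *Along any sequence with $d\ge2$ and $d/N^2\to0$,*
$$\mathcal K/k_*\to1\quad\text{in probability.}\tag{4}$$

**The solid angle.** *Let $\nu(k)$ be the normalized measure of $\{t\in\mathbb S:\mathcal N_+(t)\ge N/2+k\}$. Along the same sequences, for each fixed $0<x<1$,*
$$\frac{-\log\nu(xk_*)}{(d-1)L/2}\to x^2\quad\text{in probability.}\tag{5}$$

**Finding the combination.** *For every $0<\varepsilon<1$ there is $C_\varepsilon$ with the following property. If $C_\varepsilon\log N\le d\le N^2/C_\varepsilon$, the deterministic ascent of Section II.F, which has polynomially many steps, returns $\hat t\in\mathbb S$ such that*
$$(1-\varepsilon)k_*\le\mathcal N_+(\hat t)-\frac N2\le\mathcal K\le(1+\varepsilon)k_*\tag{6}$$
*with probability at least $1-e^{-d}$.*

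Since $\mathcal K$ is nondecreasing in $d$, (6) also gives the price of a macroscopic change of the index. Put
$$d(\delta)=\frac{\beta\pi^2\delta^2}{\log^2\delta}\,N^2.\tag{7}$$
Fix $\varepsilon$, fix a sufficiently small $\delta>0$, and let $N\to\infty$. With probability tending to one, a combination of index at least $(1/2+\delta)N$ exists if $d\ge(1+\varepsilon)d(\delta)$, and none exists if $d\le(1-\varepsilon)d(\delta)$. Indeed, at $d=(1\pm\varepsilon)d(\delta)$ the ratio $k_*/(\delta N)$ approaches $\sqrt{1\pm\varepsilon}$ as $\delta\downarrow0$.

A heuristic count links these formulas to (1). Moving $t$ by an angle $\varphi$ mixes about $N\varphi^2$ eigenvectors near zero energy. At resolution $k$ in the index, the sphere therefore offers about $(N/k)^{(d-1)/2}$ trials. Equating this number to $e^{\beta N^2\Phi(1/2+k/N)}$ gives $k\simeq k_*$. Thus one factor $\sqrt L$ in $k_*$ comes from the number of trials, and the other from the logarithmic singularity of $\Phi$. Likewise, (5) says that $-\log\nu(k)\simeq\beta N^2\Phi(1/2+k/N)$: a single sample of $d$ matrices displays the law (1) up to the cutoff $k_*$. The trials are strongly dependent, however, and our proofs use neither this count nor (1).

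Section II contains the main argument. Subsections II.A–II.D set up a martingale and prove the upper bounds. Subsections II.E and II.F give two methods for the lower bound, one valid for all $d\ge2$ and one constructive. Each needs one auxiliary estimate, proved in Sections III and IV respectively. Section V concludes.

## II. The maximal index

### A. Setting and notation

Let $\mathcal H$ be the real vector space of self-adjoint $N\times N$ matrices over the reals, complex numbers or quaternions. Its dimension is at most $2N^2$. For $\beta=4$ we use the $2N\times2N$ complex representation, count each double eigenvalue once, and let $\operatorname{Tr}$ be half the usual trace. The operator norm is $\|A\|$, and $\|A\|_2^2=\operatorname{Tr}A^*A$.

We call $W$ *standard* if its coordinates in an orthonormal basis of $\mathcal H$ are independent centred Gaussians of variance $\sigma^2=2/(\beta N)$. The index is scale invariant, so we take $M_1,\dots,M_d$ standard. With $\kappa=2/\beta-1$,
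$$\mathbb E[WAW]=N^{-1}(\operatorname{Tr}A+\kappa A),\qquad A\in\mathcal H+i\mathcal H.\tag{8}$$
This is immediate for real diagonal $A$, and follows in general by invariance and linearity.

For $A\in\mathcal H$ and $v>0$ we write $G=(A-iv)^{-1}$, $m=N^{-1}\operatorname{Tr}G$ and $m'=N^{-1}\operatorname{Tr}G^2$. Then
$$\|G\|\le1/v,\qquad |m'|\le N^{-1}\operatorname{Tr}GG^*=\operatorname{Im}m/v.\tag{9}$$

Throughout, $L$ is large and $C$ denotes absolute constants. The symbol $o(1)$ refers to $L\to\infty$, uniformly in $d\ge2$. We put
$$D=d-1,\qquad\Lambda=DL/2,\qquad\omega=L^{-1/8},\qquad\eta=L^{3/4}e^{-L}.\tag{10}$$
Thus $N\eta=\sqrt d\,L^{3/4}\le C\omega k_*$, and both $N$ and $\eta^{-2}$ are at most $e^{dL}$.

We use the Gaussian Poincaré inequality and three other standard facts [10,11].

- An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2\ell^2}$.
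- An $n\times d$ matrix of independent standard Gaussians has norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$.
- For $r\le1$, every subset of the unit ball of $\mathbb R^d$ has an $r$-net of at most $(3/r)^d$ points, and $\mathbb S$ has one of at most $2d(1+2/r)^{d-1}$ points.

In particular,
$$\mathbb S\text{ has a }\sqrt\eta\text{-net of at most }e^{(1+o(1))\Lambda}\text{ points,}\tag{11}$$
so a cap of radius $\sqrt\eta$ has normalized measure at least $e^{-(1+o(1))\Lambda}$.

Finally, let $y=1+O(\eta)$ be the positive root of $y-1/y=\eta$, and set
$$\eta_q=y-q/y\quad(0\le q\le1),\qquad\text{so that}\qquad\eta_1=\eta,\quad\int_q^{q'}\frac{du}{y\eta_u}=\log\frac{\eta_q}{\eta_{q'}}.\tag{12}$$

### B. The resolvent near the origin

We call a pair $(A,q)$ *regular* if, at $v=\eta_q$,
$$|m-i/y|\le C_1\omega^2\eta/\eta_q,\qquad|m'|\le1+C_1\omega/\eta_q.\tag{13}$$
We claim that, for a suitable absolute constant $C_1$, standard $W$ and $0\le q\le1$,
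$$\mathbb P\big((\sqrt q\,W,q)\text{ is not regular}\big)\le2e^{-10dL},\tag{14}$$
and that this remains true with $C_1/2$ in place of $C_1$.

The proof follows the loop equation argument of Bourgade, Mody and Pain [12]. Take first $A=W$ and any $v>0$, and let $P=m^2+ivm+1$. The eigenvalue density is proportional to $\prod_{j<k}|\lambda_j-\lambda_k|^\beta e^{-\beta N\sum\lambda_j^2/4}$. Integration by parts gives
$$\mathbb E[FP]=-\frac\kappa N\mathbb E[Fm']+\frac2{\beta N^2}\mathbb E\sum_j\frac{\partial_jF}{\lambda_j-iv},\tag{15}$$
which we apply to $F=P^{p-1}\bar P^p$.

Since $|1+ivm|\le1$, we have $|m|^2\le1+|P|$ and $|2m+iv|\operatorname{Im}m\le3(1+|P|)$. Also $|\partial_jP|=|2m+iv|/(N|\lambda_j-iv|^2)$. By (9) and Hölder's inequality, $u=(\mathbb E|P|^{2p})^{1/2p}$ satisfies
$$u^2\le\frac{u\sqrt{1+u}}{Nv}+\frac{12p(1+u)}{(Nv)^2}.$$
Hence $u\le C\sqrt p/(Nv)$ whenever $p\le(Nv)^2$.

Let $\mu_q(v)$ be the positive root of $q\mu^2+v\mu=1$. Then $P=(m-i\mu_1)(m+i/\mu_1)$, and the second factor has modulus at least one. Rescaling by $\sqrt q$ and using Markov's inequality with $p=\lceil5dL\rceil$, we obtain for $A=\sqrt q\,W$ and $v\ge\eta$
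$$\mathbb P\big(|m-i\mu_q(v)|>C\omega^2\eta/v\big)\le e^{-10dL}.\tag{16}$$
Since $\mu_q(\eta_q)=1/y$, this gives the first half of (13).

For the second half, use (16) at $v=\eta_q$ and at $\tilde v=(1+\omega)v$. The resolvent identity and (9) give
$$|m(\tilde v)-m(v)-i\omega v\,m'(v)|\le\omega^2\operatorname{Im}m(v).$$
Moreover $|\partial_v\mu_q|=\mu_q/\sqrt{v^2+4q}\le1$ for $v\ge\eta_q$. Thus $\omega v|m'|\le\omega v+C\omega^2$, and (14) follows.

### C. The smoothed index as a martingale

Realize $M_1,\dots,M_d$ as the values at time $1$ of independent Brownian motions in $\mathcal H$. Let $B_q(t)$ be the corresponding combination at time $q$. For $t\in\mathbb S$ define
$$X_q(t)=\frac1\pi\operatorname{Tr}\arctan\frac{B_q(t)}{\eta_q}=\frac N2+\frac1\pi\operatorname{Im}\operatorname{Tr}\log\big(B_q(t)-i\eta_q\big).\tag{17}$$
Then $X_0=0$, and $X(t)=X_1(t)$ is a smoothed version of $\mathcal N_+(t)-N/2$. Moving the spectral parameter along (12) is the method of characteristics for Dyson Brownian motion; see for instance [13].

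Let $G_q(t)=(B_q(t)-i\eta_q)^{-1}$ and $\mathcal E=\operatorname{Im}[N(m-i/y)^2+\kappa m']$. By Itô's formula and (8), the drift of the $\operatorname{Tr}\log$ in (17) is $-\frac12(Nm^2+\kappa m')+iNm/y$. Its imaginary part is $-\mathcal E/2$. Therefore
$$X_q=V_q+R_q,\qquad V_q=\frac1\pi\int_0^q\operatorname{Tr}(\operatorname{Im}G_u\,dB_u),\qquad R_q=-\frac1{2\pi}\int_0^q\mathcal E\,du.\tag{18}$$
The martingales $V(t)$ have covariations
$$\frac{d\langle V(t),V(s)\rangle_q}{dq}=\frac{2\,t\cdot s}{\beta\pi^2}\,T_q(t,s),\qquad T_q(t,s)=\frac1N\operatorname{Tr}\big(\operatorname{Im}G_q(t)\operatorname{Im}G_q(s)\big).\tag{19}$$
On the diagonal, $T_q(t,t)=\operatorname{Im}m/(2\eta_q)-\operatorname{Re}m'/2$. So if $(B_q(t),q)$ is regular,
$$T_q(t,t)=\frac{1+O(\omega)}{2y\eta_q}+O(1),\qquad|\mathcal E|\le\chi(q):=C\Big(\frac{N\eta^2}{\eta_q^2}+1+\frac\omega{\eta_q}\Big).\tag{20}$$
Note that $\int_0^1\chi\le C\omega k_*$.

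Without regularity we still have $T_q(t,t)+|\mathcal E|\le CN/\eta^2\le Ce^{2dL}$. By (14), Fubini's theorem and Markov's inequality, there is an event $\mathcal A_t$ of probability at least $1-2e^{-8dL}$ on which the irregular times have measure at most $e^{-2dL}$. These times then contribute $O(1)$ to the integrals. Hence on $\mathcal A_t$
$$\sup_q|R_q(t)|\le C\omega k_*,\qquad\langle V(t)\rangle_1\le(1+C\omega)\frac L{\beta\pi^2}=(1+C\omega)\frac{k_*^2}{2\Lambda}.\tag{21}$$
The exponential martingale of $V$ now gives, for $|a|\le2$ and every $q$,
$$\mathbb E\big[e^{2a\Lambda X_q(t)/k_*};\mathcal A_t\big]\le e^{(a^2+C\omega)\Lambda}.\tag{22}$$
Since $4\Lambda\le2dL$, it follows that
$$\mathbb P\big(\pm X_q(t)\ge ak_*\big)\le e^{-(a^2-o(1))\Lambda},\qquad0\le a\le2.\tag{23}$$

### D. From the smoothed index to $\mathcal N_+$: the upper bounds

We construct an event $\Omega$ of probability at least $1-e^{-dL}$ on which
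$$|\mathcal N_+(s)-N/2-X(t)|\le CN\eta\qquad\text{for all }s,t\in\mathbb S\text{ with }|s-t|\le\sqrt\eta.\tag{24}$$
It is defined by three requirements.

*First,* we require
$$\|M(t)\|_2\le C\sqrt N\,|t|\qquad\text{for all }t\in\mathbb R^d.\tag{25}$$
The linear map $t\mapsto M(t)$ is a Gaussian matrix, so this fails with probability at most $e^{-N^2/2}$. Given (25), the trace norm of $M(t)-M(s)$ is at most $CN|t-s|$. At any $v\ge\eta$, the functions $m$ and $m'$ of $M(t)$ then have Lipschitz constants $C/\eta^2$ and $C/\eta^3$. The function $X$ has Lipschitz constant $CN/\eta$.

*Second,* we require (13), with constant $C_1/2$, for the pairs $(M(t),|t|^2)$ with $t$ in an $\eta^4$-net of the unit ball. The net has at most $e^{4dL}$ points, so this fails with probability at most $2e^{-6dL}$. Moving $t$ by $\eta^4$ changes $\eta_{|t|^2}$, $m$ and $m'$ by at most $2\eta^4$, $C\eta^2$ and $C\eta$. Hence $(M(t),|t|^2)$ is regular for every $|t|\le1$. In particular $|m|\le2$ on $\mathbb S$.

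For every real $\lambda$,
$$\Big|\mathbf 1_{\lambda>0}-\frac12-\frac1\pi\arctan\frac\lambda\eta-\frac1\pi\frac{\eta\lambda}{\lambda^2+\eta^2}\Big|\le\frac{\eta^2}{\lambda^2+\eta^2}.$$
Indeed, with $|\lambda|=\eta\cot\varphi$ and $0<\varphi\le\pi/2$, this reads $\int_0^\varphi2\sin^2\le\pi\sin^2\varphi$. Summing over the eigenvalues gives $|\mathcal N_+(s)-N/2-X(s)|\le2N\eta|m|\le4N\eta$ for all $s\in\mathbb S$.

*Third,* we control increments of $X$ by the Maurey–Pisier rotation [14]. Take an $\eta^2$-net of $\mathbb S$ with at most $e^{2dL}$ points. Join two of its points at distance at most $2\sqrt\eta$ by a unit-speed great circle $t(\varphi)$, $0\le\varphi\le\varphi_0\le\pi\sqrt\eta$. The increment of $X$ is the integral of
$$\xi(\varphi)=\pi^{-1}\operatorname{Tr}\big[\operatorname{Im}G_1(t(\varphi))\,M(\dot t(\varphi))\big].$$
Let $\tilde\xi=\xi\mathbf 1_{|m|\le2}$, which equals $\xi$ under the first two requirements.

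Since $\dot t\perp t$, the matrix $M(\dot t)$ is independent of $M(t)$. Given $M(t)$, the variable $\tilde\xi$ is therefore a centred Gaussian, of variance at most $C/\eta$ by (9). Jensen's inequality gives, for all real $a$,
$$\mathbb E\exp\Big(a\int_0^{\varphi_0}\tilde\xi\Big)\le e^{Ca^2\varphi_0^2/\eta}\le e^{C\pi^2a^2}.$$
We require $|\int\tilde\xi|\le N\eta$ for all such pairs. This fails with probability at most $2\exp(4dL-dL^{3/2}/C)$. The Lipschitz bound on $X$ extends the estimate from the net to the sphere, and (24) is proved.

The upper bounds follow at once. By (11), (23) and (24), for fixed $0<\varepsilon<1$,
$$\mathbb P\big(\mathcal K>(1+\varepsilon)k_*\big)\le e^{-dL}+e^{(1-(1+\varepsilon)^2+o(1))\Lambda}\le2e^{-\varepsilon\Lambda}.\tag{26}$$
Similarly $\mathbb E[\nu(xk_*);\Omega]\le e^{-(x^2-o(1))\Lambda}$, and Markov's inequality gives the upper bound on $\nu$ required in (5).

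### E. Method I: proof of (4) and (5) via comparison with a tree

We need to know that two combinations have nearly orthogonal eigenvectors close to zero energy. In Section III we prove that, if $t,s\in\mathbb S$, $t\cdot s\ge0$ and $|t-s|^2\ge\eta_q/\omega$, then
$$\mathbb P\big(T_q(t,s)>81\omega/\eta_q\big)\le7e^{-10dL}.\tag{27}$$

**A tree on the sphere.** Let $n=\lfloor\sqrt L\rfloor$, define $r$ by $r^{2n+2}=\eta/\omega$, and put $b=\lceil(8r)^{-D}\rceil$. Then $r\to0$ and $n\log b=(1+o(1))\Lambda$. In particular $b^n\le e^{dL}$.

By volume comparison, the ball of radius $1/4$ in $\mathbb R^D$ contains $b$ points at mutual distances at least $2r$. We use them as an alphabet. To a word $w=w_1\dots w_n$ we attach
$$\ell_w=\sum_{j=1}^nr^{j-1}w_j,\qquad t_w=\Big(\ell_w,\sqrt{1-|\ell_w|^2}\Big)\in\mathbb S.$$
Since $|\ell_w|\le1/2$, all products $t_w\cdot t_{w'}$ are positive. If $w$ and $w'$ first differ at letter $j$, then
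$$|t_w-t_{w'}|\ge2r^j-\frac{r^j}{2(1-r)}\ge r^j.\tag{28}$$

For $1\le j\le n$ let $I_j=\{q:\omega r^{2j+2}\le\eta_q<\omega r^{2j}\}$. Fix $q\in I_j$, and note that $\eta_q\le\omega$. By (14), (19), (20) and (27), outside an event of probability $9e^{-8dL}$,
$$\frac{d\langle V(t_w)-V(t_{w'})\rangle_q}{dq}\ge2\zeta_q^2,\qquad\zeta_q^2:=\frac{1-C\omega}{\beta\pi^2y\eta_q},\tag{29}$$
simultaneously for all $w,w'$ that differ among their first $j$ letters.

Attach a real Brownian motion to each word of length at most $n$, independently of each other and of the matrices. Let $Y_q(w)$ start at zero and, during $I_j$, move by $\zeta_q$ times the increments of the motion attached to $w_1\dots w_j$. At other times it is constant. During $I_j$, the bracket of $Y(w)-Y(w')$ grows at rate $2\zeta_q^2$ for the pairs in (29), and at rate zero for the others. The values $Y_1(w)$ form a branching random walk with Gaussian steps of variance
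$$\varsigma^2=\int_{I_j}\zeta_q^2\,dq=(1+o(1))\frac L{n\beta\pi^2}.$$

**The free energy.** Fix $0<a<1$, and put $\gamma=2a\Lambda/k_*$ and $Z(a)=\sum_we^{\gamma X(t_w)}$. We are going to show that
$$\Lambda^{-1}\log Z(a)\to1+a^2\quad\text{in probability.}\tag{30}$$

Let $F(z)=\log\sum_we^{\gamma z_w}$. We adapt to martingales the interpolation proof of the Sudakov–Fernique inequality [15]. Apply Itô's formula to $\Psi(q,V_q)$, where $\Psi(q,z)=\mathbb EF(z+Y_1-Y_q)$ and $V_q=(V_q(t_w))_w$. The Hessian of $F$ is $\gamma^2(p_w\delta_{ww'}-p_wp_{w'})$, where the weights $p_w\propto e^{\gamma z_w}$ sum to one. Hence
$$\mathbb EF(V_1)-\mathbb EF(Y_1)=\frac{\gamma^2}4\,\mathbb E\sum_{w,w'}\int_0^1p_wp_{w'}\Big(d\langle V(t_w)-V(t_{w'})\rangle_q-d\langle Y(w)-Y(w')\rangle_q\Big),\tag{31}$$
with the weights evaluated at $V_q+Y_1-Y_q$. The integrand is nonnegative except on the exceptional event of (29). So the right side is at least $-C\gamma^2Le^{-8dL}=-o(1)$, because $\gamma^2\le Cd$.

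For the tree, consider first one generation, which is Derrida's random energy model [16]. Let $\xi_1,\dots,\xi_b$ be independent standard Gaussians, and note that $\gamma\varsigma=(a+o(1))\sqrt{2\log b}$. The number of $\xi_j$ above $a\sqrt{2\log b}$ is binomial with mean $b^{1-a^2+o(1)}$. It exceeds half its mean with probability tending to one. On the complementary event we keep only the term $j=1$. This gives
$$\mathbb E\log\sum_je^{\gamma\varsigma\xi_j}\ge(1+a^2-o(1))\log b.$$
By concavity of the logarithm, each generation increases $\mathbb EF$ by at least the left side. Therefore $\mathbb EF(Y_1)\ge(1+a^2-o(1))\Lambda$.

The event $\mathcal A=\bigcap_w\mathcal A_{t_w}$ fails with probability at most $2e^{-7dL}$, and always $|R_1|\le Ce^{2dL}$. So (21) gives $\mathbb E\max_w|R_1(t_w)|\le C\omega k_*$. Together with (31), this yields
$$\mathbb E\log Z(a)\ge(1+a^2-o(1))\Lambda.$$
On the other hand, (22) gives $\mathbb E[Z(a);\mathcal A]\le e^{(1+a^2+o(1))\Lambda}$, and always $\log Z(a)\le dL+\gamma N$. Hence the positive part of $\log Z(a)-(1+a^2)\Lambda$ has mean $o(\Lambda)$. By the last display so does the negative part, which proves (30).

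**Counting the high points.** Given $0<x<1$, take $h>0$ with $x+3h<1$, and let $a=x+2h$. The words with $|X(t_w)/k_*-a|>h$ contribute to $Z(a)$ at most
$$Z(a+h)\,e^{-2h(a+h)\Lambda}+Z(a-h)\,e^{2h(a-h)\Lambda}=e^{(1+a^2-h^2+o(1))\Lambda},$$
where $o(1)$ is now meant in probability. This is negligible compared with $Z(a)$. Each remaining word contributes at most $e^{2a(a+h)\Lambda}$. So at least $e^{(1-a^2-2ah-o(1))\Lambda}$ words satisfy $X(t_w)\ge(x+h)k_*$.

The caps of radius $\sqrt\eta$ around these points are disjoint, because $r^n>2\sqrt\eta$. By (24), the index is at least $N/2+xk_*$ throughout each cap. Using (11),
$$\nu(xk_*)\ge e^{-(a^2+2ah+o(1))\Lambda}.$$
Letting $h\downarrow0$ proves (5). In particular $\mathcal K\ge xk_*$ with probability tending to one, for every $x<1$. With (26), this proves (4).

All the points $t_w$ have positive last coordinate. Hence (4) also holds for the affine family $M_d+t_1M_1+\dots+t_{d-1}M_{d-1}$, that is, for one Gaussian matrix with $d-1$ free couplings.

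### F. Method II: proof of (6) via Hessian ascent

Method I does not locate a good combination. To find one we borrow Subag's idea for spherical spin glasses [17]: move outwards through the ball by small orthogonal steps along top eigenvectors of a Hessian. We apply it to
$$U(t)=\frac1\pi\operatorname{Tr}\arctan\frac{M(t)}{\eta_{|t|^2}},\qquad|t|\le1,$$
in which the smoothing sharpens as the radius grows. On $\mathbb S$ we have $U=X$. Let $\theta(t)$ be the largest eigenvalue of the quadratic form $\nabla^2U(t)$ restricted to $t^\perp$.

**The ascent.** Define $q_0$ by $\eta_{q_0}=\omega$, and put $J=N^{13}$ and $h=(1-q_0)/J$. Start from $t^0=(\sqrt{q_0},0,\dots,0)$. Given $t^k$, let $u\perp t^k$ be a unit eigenvector for $\theta(t^k)$, with its sign chosen so that $u\cdot\nabla U(t^k)\ge0$. Set $t^{k+1}=t^k+\sqrt h\,u$.

Each step increases $|t|^2$ by $h$, so $\hat t=t^J$ lies on $\mathbb S$. A step consists of a matrix inversion, polynomially many matrix products and one symmetric eigenvalue problem, all taken in exact arithmetic. We have not optimized $J$.

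The analysis uses the following estimate, proved in Section IV. Let $\Delta\ne0$ be a real diagonal matrix, and let $\Gamma$ be a matrix of independent standard Gaussians with $D$ columns. For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that
$$\mathbb P\Big(\lambda_{\max}(\Gamma^T\Delta\Gamma)-\operatorname{tr}\Delta\le(2-\varepsilon)\sqrt D\,\|\Delta\|_2\Big)\le e^{-c_\varepsilon D^2},\tag{32}$$
provided $D\ge1/c_\varepsilon$ and $\sqrt D\,\|\Delta\|\le c_\varepsilon\|\Delta\|_2$. Here $\operatorname{tr}$ is the ordinary trace.

**The Hessian at one point.** Fix $t$ with $q=|t|^2\in[q_0,1]$, and put $v=\eta_q\le\omega$. For a unit vector $u\perp t$,
$$\pi\,\partial_u^2U(t)=-\operatorname{Im}\operatorname{Tr}\big(GM(u)GM(u)\big)+2N\operatorname{Re}m/y.$$
Let $g_j=(\lambda_j-iv)^{-1}$ be the eigenvalues of $G$. The quadratic form $W\mapsto-\operatorname{Im}\operatorname{Tr}(GWGW)$ on $\mathcal H$ has the eigenvalues $-\operatorname{Im}g_j^2$, and $-\operatorname{Im}(g_jg_k)$ with multiplicity $\beta$ for $j<k$. Let $\Delta$ list these numbers multiplied by $\sigma^2$. By (8), $\operatorname{tr}\Delta=-\operatorname{Im}(Nm^2+\kappa m')$.

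As $u$ runs over an orthonormal basis of $t^\perp$, the matrices $M(u)$ are standard, and independent of each other and of $M(t)$. Conditionally on $M(t)$ we therefore have, in law,
$$\pi\theta(t)=\lambda_{\max}(\Gamma^T\Delta\Gamma)-\operatorname{tr}\Delta-\mathcal E.\tag{33}$$

Suppose $(M(t),q)$ is regular. Using $(\operatorname{Im}z)^2=(|z|^2-\operatorname{Re}z^2)/2$ and (9),
$$\|\Delta\|_2^2=\frac1\beta\Big[\frac{(\operatorname{Im}m)^2}{v^2}-\operatorname{Re}(m'^2)\Big]+O\Big(\frac1{Nv^3}\Big)=\frac{1+O(\omega)}{\beta y^2v^2}.$$
Also $\|\Delta\|\le2/(Nv^2)$, so $\sqrt D\,\|\Delta\|/\|\Delta\|_2\le CL^{-3/4}$. By (20) and (32), with conditional probability at least $1-e^{-c_\varepsilon D^2}$,
$$\pi\theta(t)\ge(2-\varepsilon-C\omega)\sqrt{\frac D\beta}\,\frac1{y\eta_q}-\chi(q).\tag{34}$$

**The Hessian along the path.** The path depends on the matrices, so we need (34) at all points at once. Take an $N^{-7}$-net of the shell $q_0\le|t|^2\le1$. On $\Omega$ every point is regular. The probability that $\Omega$ occurs and (34) fails somewhere on the net is at most $(3N^7)^de^{-c_\varepsilon D^2}$. This is below $e^{-3d}$ when $d\ge C_\varepsilon\log N$.

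By (25) and $1/\eta\le N$, the second and third derivatives of $U$ along unit vectors are at most $CN(\sqrt N/\eta)^3\le N^6$. So $\theta$ is $CN^6$-Lipschitz on the shell. The right side of (34) is $CN^3$-Lipschitz in $q$. Hence (34) holds on the whole shell, up to an error $O(1/N)$.

Taylor's formula now gives $U(t^{k+1})\ge U(t^k)+\frac h2\theta(t^k)-N^6h^{3/2}$. Summing over $k$ and using (12),
$$X(\hat t)-U(t^0)\ge\frac{2-\varepsilon-C\omega}{2\pi}\sqrt{\frac D\beta}\,\log\frac\omega\eta-C\omega k_*-C=\Big(1-\frac\varepsilon2-o(1)\Big)k_*.$$
The variable $U(t^0)$ has the law of $X_{q_0}$ at a fixed point of $\mathbb S$. By (23), it exceeds $-\varepsilon k_*/4$ except with probability $e^{-3d}$, once $L$ is large. Then (24) gives the first inequality of (6), and (26) gives the last. For large $C_\varepsilon$ the exceptional probabilities add up to less than $e^{-d}$, and (6) is proved.

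## III. Overlap of the eigenvectors of two combinations

We now prove (27). Bounds of this kind on products of two resolvents are known for Wigner matrices [18]. We need an exceptional probability as small as $e^{-10dL}$, and the Gaussian structure allows a direct argument.

Put $v=\eta_q$, $\rho=t\cdot s$ and $\tau=v/(4\omega)$. The hypotheses give $v\le2\omega$, hence $q\ge1/2$. The matrix $B_q(s)-\rho B_q(t)$ is independent of $B_q(t)$. It is a standard matrix multiplied by $\sqrt{q(1-\rho^2)}$, and $q(1-\rho^2)\ge|t-s|^2/4\ge\tau$. We may therefore write, in law,
$$B_q(s)=A+\sqrt\tau\,W,$$
with $W$ standard and independent of $(A,B_q(t))$.

Let $G$ and $m$ refer to $B_q(s)$, and let $Q=\operatorname{Im}G_q(t)$. Write $\mathbb E_W$ for the average over $W$, and set $\bar m=\mathbb E_Wm$ and $\bar\mu=\operatorname{Im}\bar m$. Outside an event of probability $6e^{-10dL}$,
$$\operatorname{Tr}Q\le2N,\qquad\|Q\|_2^2\le2N/v,\qquad\bar\mu\ge1/4.\tag{35}$$
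The first two bounds follow from (14). So does the third, because $\bar\mu<1/4$ forces $\operatorname{Im}m<1/2$ with conditional probability at least $1/2$. We condition on $(A,B_q(t))$ and assume (35).

**The mean.** Gaussian integration by parts and (8) give $\mathbb E_W[WG]=-\sqrt\tau\,\mathbb E_W[(m+\kappa G/N)G]$. Consequently
$$(A-iv-\tau\bar m)\,\mathbb E_WG=1+\tau\,\mathbb E_W[(m-\bar m)G]+\frac{\tau\kappa}N\,\mathbb E_WG^2.\tag{36}$$
The Poincaré inequality and (9) give $\mathbb E_W|m-\bar m|^2\le2\tau\bar\mu/(N^2v^3)$. Since $Nv\ge L^{3/4}\ge\omega^{-3/2}$, the last two terms of (36) have norms at most $\sqrt{\bar\mu}$ and $1$. As $A$ is self-adjoint,
$$\|\mathbb E_WG\|\le\frac{2+\sqrt{\bar\mu}}{\tau\bar\mu}\le\frac{10}\tau=\frac{40\omega}v.$$
Since $Q\ge0$, it follows that $\mathbb E_WT_q(t,s)\le80\omega/v$.

**The fluctuation.** As a function of $W/\sigma$, the quantity $T_q(t,s)=N^{-1}\operatorname{Tr}(Q\operatorname{Im}G)$ has squared Lipschitz constant at most
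$$\frac{\sigma^2\tau\|Q\|_2^2}{N^2v^4}\le\frac1{\omega N^2v^4}.$$
It therefore exceeds its mean by $\omega/v$ with probability at most
$$e^{-\omega^3(Nv)^2/2}\le e^{-dL^{9/8}/2}\le e^{-10dL}.$$
This proves (27).

## IV. The largest eigenvalue of the Hessian

It remains to prove (32). Semicircle limits for matrices of this type go back to Bai and Yin [19]. We give a proof that allows weights of both signs and yields the speed $D^2$.

Normalize $\Delta=\operatorname{diag}(\delta_k)$ so that $\sum\delta_k^2=1/D$. Put $\vartheta=D\max|\delta_k|=\sqrt D\,\|\Delta\|/\|\Delta\|_2$, and assume $\vartheta\le1$. If $\gamma_k^T$ are the rows of $\Gamma$, the matrix of interest is
$$S=\Gamma^T\Delta\Gamma-\operatorname{tr}\Delta=\sum_k\delta_k(\gamma_k\gamma_k^T-1).$$

**Concentration.** The function $\|\Delta\Gamma\|_2$ has mean square one and is $(1/D)$-Lipschitz. So the set $\{\|\Delta\Gamma\|_2\le2\}$ has probability at least $1-e^{-D^2/2}$. For $\Gamma,\Gamma'$ in this set,
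$$S-S'=(\Gamma-\Gamma')^T\Delta\Gamma+\Gamma'^T\Delta(\Gamma-\Gamma')$$
has trace norm at most $4\|\Gamma-\Gamma'\|_2$.

Let $f$ be bounded and $1$-Lipschitz. By Lidskii's inequality, $D^{-1}\operatorname{tr}f(S)$ is $(4/D)$-Lipschitz on this set. Extend it to all $\Gamma$ with the same bound and Lipschitz constant. Gaussian concentration then shows that, for each $u>0$, it deviates from its mean by more than $u$ with probability at most $e^{-c(u,f)D^2}$, once $D$ is large.

**The limit.** For $\operatorname{Im}z>0$, let $\mathcal G=(S-z)^{-1}$, $g=D^{-1}\operatorname{tr}\mathcal G$ and $\Sigma=\sum_k\delta_k^2\gamma_k\gamma_k^T$. Integration by parts in each $\gamma_k$ gives
$$1+z\,\mathbb Eg=D^{-1}\mathbb E\operatorname{tr}(S\mathcal G)=-\mathbb E\big[g\operatorname{tr}(\mathcal G\Sigma)+D^{-1}\operatorname{tr}(\mathcal G^2\Sigma)\big].$$
Here $\mathbb E\operatorname{tr}\Sigma=1$, so the last term is $O(1/D)$ at fixed $z$. Moreover
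$$\mathbb E\|D\Sigma-1\|_2^2=D^3(D+1)\sum_k\delta_k^4\le\vartheta^2(D+1),$$
so $\mathbb E|\operatorname{tr}(\mathcal G\Sigma)-g|=O(\vartheta)$. Since $g$ concentrates, $(\mathbb Eg)^2+z\,\mathbb Eg+1\to0$ along any sequence with $D\to\infty$ and $\vartheta\to0$. The mean spectral measure of $S$ thus converges to the semicircle law on $[-2,2]$.

Finally take $f(\lambda)=\min\{1,(\lambda-2+\varepsilon)_+\}$. Its semicircle average is positive, while $\operatorname{tr}f(S)=0$ whenever $\lambda_{\max}(S)\le2-\varepsilon$. The concentration bound gives (32).

## V. Conclusions

For $2\le d=o(N^2)$, combining $d$ Gaussian matrices raises the index above $N/2$ by $\pi^{-1}\sqrt{(d-1)/\beta}\,\log(N/\sqrt d)$ at best, to leading order. At fixed fractions of this value, the solid angles reproduce the logarithmically modified Gaussian law of Ref. [2]. Although the constraint on the index is not convex, the optimum can be approached in polynomially many steps when $\log N\ll d\ll N^2$.

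Our results give the leading order only, and the relative errors in the proofs decay slowly with $L$. For $d=\alpha N^2$, Eq. (7) describes the attainable fraction of positive eigenvalues as $\alpha\downarrow0$, and Ref. [5] shows that this fraction equals one for $\alpha>\beta/4$. The curve joining these regimes remains open, as does the question of whether an efficient ascent can follow all of it.
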